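# Policy Search via Bayesian Optimization with Value Function Control Variates: Minimax Regret at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization is a standard tool for tuning policies with few parameters. For discounted value functions in a reproducing kernel Hilbert space, Lederer et al. (2026) state a regret bound $\tilde O(\sqrt N\,\Gamma)$ after $N$ episodes, where $\Gamma$ is the information gain over states and parameters. We show that their algorithm can have linear regret under stochastic dynamics, and we prove stronger guarantees for algorithms that use the learned value function as a control variate. For Hölder continuous kernels, the regret is $\tilde O(\sigma\sqrt{N\bar\Gamma}+\bar\Gamma)$, where $\bar\Gamma$ is an information gain over parameters alone and $\sigma$ vanishes with the process noise. For Matérn kernels and state and parameter dimensions of at least two, we determine the minimax regret up to logarithmic factors, jointly in the number of episodes, process noise, discount factor and roll-out length.

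## 1. Introduction

Many controllers are tuned by running them repeatedly and adjusting a small parameter vector. Bayesian optimization (BO) automates this process by fitting a Gaussian process (GP) to the observed returns. The returns fluctuate because the transitions are noisy and because the initial state is random. Black-box BO treats both effects as observation noise, although the second is an observed input to a smooth function.

Lederer et al. (2026) instead model the value function jointly in state and parameter. Their main result (Theorem 3.6, with Corollary 3.7 and Theorem 3.9) states regret $\tilde O(\sqrt N\,\Gamma_k(N\log N))$ for a temporal difference algorithm, TD-GP-UCB. This is weaker than the best black-box guarantee (Li & Scarlett, 2022). It therefore remains to determine how much a value function model can gain.

**Contributions:** We answer this question with three groups of results.

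- **General kernels:** We give a counterexample to the stated theorem for stochastic dynamics. We then prove a bound for a different algorithm that saves a factor $\sqrt{\Gamma_k}$ for Hölder continuous kernels and whose leading term is proportional to the process noise.
- **Matérn kernels:** A multilevel algorithm achieves a sharper rate for every initial state distribution. For deterministic dynamics, it improves polynomially on black-box BO, and on the noise-free rate over the joint domain whenever that rate is polynomial.
- **Lower bounds:** Every term of the Matérn rate is necessary up to logarithms when both dimensions are at least two. One term arises because unresolved parts of a deterministic value function act as noise.

Section 2 fixes the setting, and Section 3 contains the algorithms and results. Section 4 reviews earlier work, Section 5 compares rates, and Section 6 lists open cases. All proofs are in the appendices.

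## 2. Problem Statement

We use the setting of Lederer et al. (2026). States and parameters lie in compact sets $\mathcal S\subset\mathbb R^{d_s}$ and $\Theta\subset\mathbb R^{d_\theta}$, and $d=d_s+d_\theta$. The system evolves as
$$s_0\sim\rho,\qquad a_t=\pi(s_t,\theta),\qquad s_{t+1}\sim p(\cdot\mid s_t,a_t).$$
For bounded rewards $r_t=r(s_t,a_t)$ and $\gamma\in(0,1)$, let
$$V(s,\theta)=\mathbb E\Big[\sum_{t\ge0}\gamma^tr_t\,\Big|\,s_0=s\Big],\qquad J(\theta)=\int V(s,\theta)\,\rho(ds).$$
In episode $i$, the learner chooses $\theta_i$. A fresh initial state is then drawn, and the learner observes $(s_0,r_0),\dots,(s_M,r_M)$. Its regret is
$$R_N=\sum_{i=1}^N\big(\max_\theta J(\theta)-J(\theta_i)\big).$$
The learner knows $\rho$, $N$, $\gamma$ and the kernel and constants below, but not $p$.

**Assumption 2.1.** For every state, action and unit vector $v$, the process noise $w=s^+-\mathbb E s^+$ satisfies $\mathbb E\exp((v^\top w)^2/\lambda^2)\le2$. The value $\lambda=0$ denotes deterministic dynamics.

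**Assumption 2.2.** The kernel $k$ on $\mathcal S\times\Theta$ is continuous, and $k(x,x)\le1$. Its feature map $\phi(x)=k(x,\cdot)$ satisfies $\|\phi(s,\theta)-\phi(s',\theta)\|_k^2\le L_k\|s-s'\|^2$. The value function lies in the reproducing kernel Hilbert space (RKHS) of $k$, with $\|V\|_k\le B$.

The Lipschitz condition is the consequence that Lederer et al. draw from their Hessian bound in their Lemma A.1. No condition is placed on $\rho$. Our bounds depend on $\lambda$, $\gamma$ and $M$ through
$$\sigma^2=\frac{8d_sL_k\lambda^2\gamma^2}{1-\gamma^2},\qquad b=\gamma^{M+1}.$$
For a regularizer $\tau>0$, the maximum information gain is $\Gamma_k(N)=\max\frac12\log\det(I+K/\tau)$, where $K$ ranges over Gram matrices of $N$ points. The notation $\tilde O$ hides logarithmic factors. Algorithms and proofs are written for $B=1$, which is achieved by rescaling the rewards.

## 3. Bayesian Optimization with Value Function Control Variates

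### 3.1. Learning from Temporal Differences

TD-GP-UCB regresses rewards on pairs of successive states. Its confidence bound needs the regression noise to be centered given the input. However, this noise is a function of the next state, which is part of the input. The resulting bias is familiar from residual minimization (Baird, 1995; Antos et al., 2008), and here it invalidates the regret bound.

**Proposition 3.1.** *There is a system with a rank-two kernel that satisfies the assumptions of Theorem 3.6 of Lederer et al. (2026), on which TD-GP-UCB with regularizer $1$ and logarithmic roll-out lengths has $R_N/N\to1/10$ almost surely.*

Summing the temporal differences along a roll-out avoids the bias. Write $Y=\sum_{t=0}^M\gamma^tr_t$ and $x=(s_0,\theta)$.

**Proposition 3.2.** *Under Assumptions 2.1 and 2.2 with $B=1$, we have $Y=V(x)+\xi+e$, where $|e|\le b$ and $\mathbb E[\exp(u\xi)\mid\text{past},x]\le\exp(u^2\sigma^2/2)$ for all $u\in\mathbb R$. Hence the event*
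$$\mathcal G=\{|Y_i-V(x_i)|\le\zeta\text{ for all }i\le N\},\qquad \zeta=\sigma\sqrt{2\log(4N/\delta)}+b,$$
*has probability at least $1-\delta/2$.*

### 3.2. Policy Search with General Kernels

Let $\bar\phi(\theta)=\int\phi(s,\theta)\rho(ds)$, so that $J(\theta)=\langle V,\bar\phi(\theta)\rangle$. Define the kernel $\bar k(\theta,\theta')=\langle\bar\phi(\theta),\bar\phi(\theta')\rangle$ and put $\bar\Gamma=\Gamma_{\bar k}(N)$. Fix a finite $\eta$-net $\Theta_0\subset\Theta$ for the distance $\|\bar\phi(\theta)-\bar\phi(\theta')\|_k$, and let $\iota=\log(12N|\Theta_0|/\delta)$.

**Algorithm 1.** Start with $A=\Theta_0$. For batch sizes $n=1,2,4,\dots$, do the following, using only data from the current batch.

1. Select $\theta_1,\dots,\theta_n\in A$ successively, each maximizing the posterior variance of the GP with kernel $\bar k$ and regularizer $\tau$. Let $\tau\omega$ be the largest remaining variance on $A$.
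2. Set $\hat V_1=0$. After rolling out $\theta_i$, form
$$\tilde Y_i=Y_i-\hat V_i(x_i)+\int\hat V_i(s,\theta_i)\rho(ds).$$
Let $\hat V_{i+1}$ be the projection of $\hat V_i$ onto $\{g:\|g\|_k\le1,\ |g(x_i)-Y_i|\le\zeta\}$. If this set is empty, keep $\hat V_i$.
3. Let $\mu$ be the posterior mean for the targets $\tilde Y_i$. Remove from $A$ all $\theta$ with $\mu(\theta)<\max_A\mu-2\Delta$, where
$$\Delta=\sqrt{\tau\omega}+b\sqrt{n\omega}+3\zeta\sqrt{2\iota\omega}+5\iota\omega.$$

The batch design and elimination follow Li & Scarlett (2022). The projection is a passive-aggressive update (Crammer et al., 2006).

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$R_N\le CB\Big[1+N\eta+\big(\zeta\sqrt\iota+\sqrt\tau+b\sqrt N\big)\sqrt{N\bar\Gamma}+\bar\Gamma\iota\log(2N)\Big]$$
*for an absolute constant $C$.*

**Corollary 3.4.** *Let $b\le1/N$ and choose the net suitably. If $k$ is Hölder continuous and $\tau=\sigma^2+1/N$, then*
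$$R_N=\tilde O\big(B(\sigma\sqrt{N\bar\Gamma}+\bar\Gamma+1)\big).$$
*For fixed $\tau$, $\sigma$ and $B$, the regret is $\tilde O(\sqrt{N\Gamma_k(N)})$ if $k$ is Hölder continuous, and $\tilde O(\sqrt N\,\Gamma_k(N))$ without this condition.*

### 3.3. Multilevel Policy Search with Matérn Kernels

The additive term $\bar\Gamma$ is wasteful when the noise is small and the kernel has finite smoothness. From now on, let $\mathcal S=[0,1]^{d_s}$ and $\Theta=[0,1]^{d_\theta}$, and let $k$ be a Matérn kernel with $\nu>1$, as Assumption 2.2 requires. Constants $c,C$ depend only on the kernel and the dimensions.

Our second algorithm groups states by the resolution at which $V$ has been learned near them. A poorly learned group must have thinly spread probability mass. Its contribution to $J$ is then smoother in $\theta$ and can be estimated on a coarser grid.

Partition both domains into dyadic cubes of side $h_\ell=2^{-\ell}$, called level-$\ell$ cubes. Let $\kappa=\nu+d/2$, and let $D$ be the dimension of the polynomials of degree at most $\lfloor\kappa\rfloor$ in $d$ variables. A state or parameter $y$ is **$\ell$-spanned** by a set $Z$ if there are at most $D$ points $z\in Z$ in its level-$\ell$ cube, and coefficients $|c_z|\le1$, such that
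$$P(y)=\sum_zc_zP(z)\quad\text{for all polynomials $P$ of degree at most }\lfloor\kappa\rfloor.$$

Every finite set is $\ell$-spanned by a subset with at most $D$ points per cube. To see this, choose in each cube a maximum-volume basis among the vectors of monomial values, and apply Cramer's rule.

For a finite active set $A\subset\Theta$, let $U_\ell\subset A$ be such a subset. Let $U_\ell(\theta)$ be its points in the cube of $\theta$, and write $I_\ell g(\theta)=\sum_{u\in U_\ell(\theta)}c_ug(u)$. Points of $U_\ell$ represent themselves.

Set $\delta=1/N$. Here $\iota$ denotes the least odd integer above $C\log(2N)$, for a sufficiently large $C$. Define
$$\boxed{\ \alpha=\frac{\nu}{2\nu+d_\theta}+\frac{2\nu+d_s}{2d}\ }$$
For a target accuracy $\epsilon$, use the following quantities:

- $n=\lceil\max\{\epsilon^{-1},\epsilon^{-d_\theta/\nu},\epsilon^{-1/\alpha}\}\rceil$.
- $L$ is the least integer with $h_L^\nu\le\epsilon$.
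- For $j<L$, $p_j=h_j^{-d_\theta}/n\le1$ and $q_j=\min\{1,h_j^{-d}/n\}$. Also $p_L=q_L=1$.
- $\ell_j$ is the least $\ell\ge j$ with $h_\ell^{2\nu}p_jq_j\le\epsilon^2$. Thus $\ell_j\le L$.

A *median of means with block size $m$* is the median of $\iota$ averages, each over $m$ fresh roll-outs.

**Algorithm 2.** Start with a grid $A$ of mesh $1/N$. For $\epsilon=1/2,1/4,\dots$, run the following phase, stopping after $N$ episodes.

1. **Fit and stratify.** For each $\ell<L$ and $u\in U_\ell$, roll out $u$ exactly $\iota\lceil1/p_\ell\rceil$ times, and let $Z_{\ell,u}$ be the initial states. Choose $\hat V$ of minimal norm subject to $\|\hat V\|_k\le1$ and $|\hat V(x_i)-Y_i|\le\zeta$ on these data. Use $\hat V=0$ if this is infeasible. Put $s$ in $S_j$ if $j<L$ is the first level at which some $Z_{j,u}$ fails to $j$-span $s$. The remaining states form $S_L$.
2. **Measure the residuals.** For each $j\le L$, $j\le i\le\ell_j$ and $u\in U_i$, let $\hat v_{j,i}(u)$ be a median of means of $\mathbf 1_{S_j}(s_0)(Y-\hat V(s_0,u))^2$, with block size $24\lceil h_i^\nu/\epsilon\rceil$.
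3. **Correct the fit.** For each $j\le L$ and $u\in U_{\ell_j}$, let $\hat F_j(u)$ be a median of means of $\mathbf 1_{S_j}(s_0)(Y-\hat V(s_0,u))$, with block size
$$n_{j,u}=\Big\lceil\epsilon^{-2}\sum_{i=j}^{\ell_j}\sum_{u'\in U_i(u)}\big(\hat v_{j,i}(u')+\zeta^2\big)\Big\rceil.$$
4. **Eliminate.** Set $\hat J(\theta)=\int\hat V(s,\theta)\rho(ds)+\sum_jI_{\ell_j}\hat F_j(\theta)$. Remove all $\theta$ with $\hat J(\theta)<\max_A\hat J-2C_\star\iota^2(\epsilon+b)$, where $C_\star$ is the constant of Lemma C.3.

### 3.4. Regret Bounds

Our main result is expressed through the rate
$$\mathcal R_N=\min\Big\{N,\ \ \sigma^{\frac{2\nu}{2\nu+d_\theta}}N^{\frac{\nu+d_\theta}{2\nu+d_\theta}}+N^{1-\nu/d_\theta}+N^{1-\alpha}+N\gamma^{M+1}+1\Big\}.$$

**Theorem 3.5.** *Let Assumptions 2.1 and 2.2 hold in the Matérn setting of Section 3.3. For every $\rho$, Algorithm 2 satisfies*
$$R_N\le CB\,\mathcal R_N\log^7(2N)$$
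*with probability at least $1-1/N$, and also in expectation. The constant is independent of $N$, $\lambda$, $\gamma$, $M$ and $\rho$.*

The first term of $\mathcal R_N$ is the cost of process noise. The second is the cost of finding a narrow peak without noise. The third comes from the random initial state, and it is the only term whose exponent involves $d_s$. The fourth is due to truncation.

### 3.5. Lower Bounds

**Theorem 3.6.** *Consider the Matérn setting with $d_s,d_\theta\ge2$, $\gamma\in[1/2,1)$ and $\lambda\in[0,1]$. For every $N$ and every possibly randomized algorithm with roll-outs of length at most $M\le\infty$, there are $\rho$ and a system satisfying Assumptions 2.1 and 2.2 such that*
$$\mathbb ER_N\ge cB\,\mathcal R_N/\log(2N).$$
*This holds even if the reward function is known.*

The algorithm in this theorem sees entire trajectories. Thus no other use of temporal differences can improve Theorem 3.5 by more than logarithmic factors in the worst case.

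*Remark 3.7.* In this setting, with deterministic dynamics and $b\le1/N$, the minimax regret is polylogarithmic exactly when $\nu\ge d_\theta$ and $4\nu^2\ge d_\theta(d+d_\theta)$. The second condition is equivalent to $\alpha\ge1$.

## 4. Related Work

For black-box kernel bandits, GP-UCB (Srinivas et al., 2012) has regret $\tilde O(\sqrt N\,\Gamma)$, while elimination methods attain $\tilde O(\sqrt{N\Gamma})$ (Valko et al., 2013; Li & Scarlett, 2022). Nearly matching lower bounds are known (Scarlett et al., 2017; Ma & Scarlett, 2026). Applied to raw returns, elimination already gives the exponent of $N$ in our first term when $\lambda>0$ and $\gamma$ are fixed, and we do not claim that exponent as new. The resulting rate does not improve as $\lambda\to0$, because the initial state remains random.

Noise-free and noise-dependent rates are known when the learner controls the whole input (Bull, 2011; Iwazaki & Takeno, 2025; Iwazaki, 2025). Kirschner & Krause (2019) use averaged features for contexts that are drawn after the action. Their bounds retain a term of order $\sqrt N$ without observation noise, even when the context is revealed.

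Learned control variates are established in integration (Oates et al., 2017; Blanchet et al., 2023), and auxiliary feedback has been used similarly in bandits (Verma et al., 2023). Our multilevel structure and pilot-based allocation are inspired by parametric integration (Heinrich & Sindambiwe, 1999; Heinrich, 2023). There, the integration measure is uniform and the algorithm can evaluate the same state at several parameters. Neither is available here.

GP temporal difference learning is due to Engel et al. (2003), and Engel et al. (2005) already adopt a different noise model for stochastic transitions. Hu & Simchi-Levi (2026) determine minimax exponents for finite-horizon problems with Sobolev rewards and transition densities. They also use local polynomials and the sharing of one Sobolev norm across state regions. Their bounded transition densities exclude deterministic dynamics, and their learner acts after seeing the initial state.

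## 5. Comparison of Rates

Table 1 evaluates the exponents for deterministic dynamics. Since $\alpha>\nu/(2\nu+d_\theta)$ and $\alpha>\nu/d$, our exponent is always strictly smaller than each positive competing exponent in the table.

*Table 1.* Exponents of $N$ for $\lambda=0$ and $b\le1/N$. The numerical columns use $\nu=5/2$ and are labeled by $(d_s,d_\theta)$. The first row uses $\Gamma_k(N)=\tilde O(N^{d/(2\nu+d)})$ (Vakili et al., 2021).

| Bound | Exponent | $(2,2)$ | $(4,4)$ | $(18,2)$ |
|---|---|---|---|---|
| Lederer et al., as stated | $\frac12+\frac d{2\nu+d}$ | $17/18$ | $>1$ | $>1$ |
| Elimination on raw returns | $\frac{\nu+d_\theta}{2\nu+d_\theta}$ | $9/14$ | $13/18$ | $9/14$ |
| Noise-free rate on $\mathcal S\times\Theta$ | $\max\{0,1-\frac\nu d\}$ | $3/8$ | $11/16$ | $7/8$ |
| **Theorems 3.5 and 3.6** | $\max\{0,1-\frac\nu{d_\theta},1-\alpha\}$ | $0$ | $3/8$ | $19/280$ |

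## 6. Conclusion and Outlook

A learned value function removes most of the cost of random initial states, and for Matérn kernels we have determined what remains. The upper bound holds in all dimensions, but our lower bound does not cover $d_s=1$ or $d_\theta=1$. Sharp logarithmic factors and the minimax rate for each individual $\rho$ also remain open. Our guarantees are statistical: the algorithms use fine parameter grids and exact integration against $\rho$, and we have not tested them experimentally.

## A. Error Bounds for Temporal Differences

**Proof of Proposition 3.1.** Take $\mathcal S=[-1,1]$, $\Theta=\{0,1\}$, $\pi(s,\theta)=\theta$, $\gamma=1/2$ and $s_0=1$. Every next state is uniform on $\{\pm1\}$. Let
$$r(s,a)=as+0.45(1-a),\qquad k(x,x')=\theta\theta'ss'+(1-\theta)(1-\theta').$$
Then $V(s,\theta)=\theta s+0.9(1-\theta)$, so $J(1)=1$ and $J(0)=0.9$. The assumptions hold with $B=\lambda=2$ and $L_k=1$.

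In episode $n$, TD-GP-UCB maximizes the posterior mean plus $\beta_n$ posterior standard deviations. Its definition gives $\beta_n\ge2$, and $\beta_n=O(\sqrt{\log n})$ because the kernel has rank two. The regressions for the two parameters decouple.

At $\theta=0$, if the posterior variance is $v\le1$, the mean is $0.9(1-v)$. The score is therefore always at least $0.9$.

After $m$ transitions with $\theta=1$, let $X_m=\sum_{i\le m}s_is_i^+$, which is a simple random walk. The regressors are $s_i-s_i^+/2$ and the targets are $s_i$. The posterior variance at $(s_0,1)$ is thus at most $(1+m/4)^{-1}$, and the mean is
$$\frac{m-X_m/2}{1+5m/4-X_m}\longrightarrow0.8\quad\text{almost surely}.$$
Beyond an almost surely finite value of $m$, choosing $\theta=1$ requires $\beta_n(1+m/4)^{-1/2}\ge0.05$. Hence $\theta=1$ is chosen $O(\log N)$ times, and every other episode costs $0.1$. ∎

**Proof of Proposition 3.2.** Suppress $\theta$, and let $X_t=V(s_t)-\mathbb E[V(s_t)\mid s_{t-1}]$. The Bellman equation gives
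$$Y=V(s_0)+\sum_{t=1}^M\gamma^tX_t-\gamma^{M+1}\mathbb E[V(s_{M+1})\mid s_M].$$
The last term is at most $b$ in absolute value. Let $\xi$ be the sum.

We bound its increments as in Lemma A.2 of Lederer et al. Convexity gives $\mathbb E\exp(\|w\|^2/(d_s\lambda^2))\le2$, and hence $\mathbb E\|w\|^2\le d_s\lambda^2\log2$. Lipschitz continuity gives $X_t^2\le2L_k(\|w\|^2+\mathbb E\|w\|^2)$. Thus, conditionally on the past, $\mathbb E\exp(X_t^2/a^2)\le2$ for $a^2=4d_sL_k\lambda^2$.

It follows that $\mathbb E\exp(uX_t)\le\exp(u^2a^2)$. For $|u|a\le1$, use $e^y\le y+e^{y^2}$ and Jensen's inequality. Otherwise, use $uX_t\le u^2a^2/2+X_t^2/(2a^2)$. Iterating over $t$ proves the claim on $\xi$, and a union bound proves the claim on $\mathcal G$. ∎

## B. Regret Bounds for General Kernels

For a batch, let $\Sigma_i=\tau I+\sum_{l\le i}\bar\phi(\theta_l)\otimes\bar\phi(\theta_l)$. Then $\omega=\max_{\theta\in A}\langle\bar\phi(\theta),\Sigma_n^{-1}\bar\phi(\theta)\rangle$.

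**Lemma B.1.** *We have $\bar\Gamma\le\Gamma_k(N)$. If $4\bar\Gamma\le n\le N$, then $\omega\le4\bar\Gamma/n$.*

*Proof.* The determinant $\det(I+\tau^{-1}\sum_iv_i\otimes v_i)$ is a convex quadratic in each $v_i$. By Jensen's inequality, each $\bar\phi(\theta_i)$ can in turn be replaced by some $\phi(s_i,\theta_i)$ without decreasing it.

For the second claim, greedy selection gives
$$n\log(1+\omega)\le\sum_{i\le n}\log\big(1+\langle\bar\phi(\theta_i),\Sigma_{i-1}^{-1}\bar\phi(\theta_i)\rangle\big)\le2\bar\Gamma.$$
Hence $\omega\le1$ and $\omega\le2\log(1+\omega)\le4\bar\Gamma/n$. ∎

**Lemma B.2.** *With probability at least $1-\delta$, every completed batch has $|\mu-J|\le\Delta$ on $A$.*

*Proof.* Condition on earlier batches and fix $\theta\in A$. Then $\mu(\theta)=\sum_iw_i\tilde Y_i$ with deterministic weights $w_i=\langle\bar\phi(\theta),\Sigma_n^{-1}\bar\phi(\theta_i)\rangle$. They satisfy $|w_i|\le\omega$, $\sum_iw_i^2\le\omega$ and
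$$\Big|J(\theta)-\sum_iw_iJ(\theta_i)\Big|\le\|\tau\Sigma_n^{-1}\bar\phi(\theta)\|_k\le\sqrt{\tau\omega}.$$
Let $f_i=V-\hat V_i$, and let $\mathbb E_i$ condition on the history before episode $i$. Then
$$\tilde Y_i-J(\theta_i)=e_i+\xi_i+f_i(x_i)-\mathbb E_if_i(x_i).$$
The terms $e_i$ contribute at most $b\sqrt{n\omega}$. Write $f_i(x_i)=l_i+o_i$, where $l_i$ is its clipping to $[-2\zeta,2\zeta]$. The terms $\xi_i$ and $l_i-\mathbb E_il_i$ are sub-Gaussian, and together they contribute at most $3\zeta\sqrt{2\iota\omega}$, except with probability $4e^{-\iota}$.

On $\mathcal G$, the function $V$ lies in every set onto which we project. Therefore
$$o_i^2\le\|\hat V_{i+1}-\hat V_i\|_k^2\le\|f_i\|_k^2-\|f_{i+1}\|_k^2,$$
and $\sum_io_i^2\le1$.

Put $z_i=\pm w_io_i/(4\omega)$, so that $|z_i|\le1/2$ always. Since $e^{z-z^2}\le1+z$ on this range, $\exp\sum_i(z_i-\mathbb E_iz_i-z_i^2)$ is a supermartingale. On $\mathcal G$, and except with probability $2e^{-\iota}$, Markov's inequality gives
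$$\Big|\sum_iw_i(o_i-\mathbb E_io_i)\Big|\le4\omega(\iota+1/16)\le5\iota\omega.$$
A union bound over parameters and batches completes the proof. ∎

**Proof of Theorem 3.3.** On the event of Lemma B.2, the best point of $\Theta_0$ is never removed. Every survivor has regret at most $\eta+4\Delta$.

The first batch and those whose predecessor has size below $4\bar\Gamma$ contain at most $1+16\bar\Gamma$ episodes. Each costs at most $2$. For the remaining batches, insert $\omega\le4\bar\Gamma/n$ into $\Delta$ and sum $8n\Delta$ over dyadic $n\le N$. ∎

**Proof of Corollary 3.4.** For Hölder continuous $k$, there is a $1/N$-net of size polynomial in $N$. Both claims for this case follow from Theorem 3.3, Lemma B.1 and $\bar\Gamma\le N/(2\tau)$.

In general, we may assume $N\ge4\bar\Gamma$, since $R_N\le2N$. Run the greedy design for $N$ steps on all of $\Theta$. At most $3\bar\Gamma$ eigenvalues of $\Sigma_N$ exceed $2\tau$. Outside their eigenspace, every $\bar\phi(\theta)$ has squared norm at most $8\tau\bar\Gamma/N$.

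Covering the projections onto this eigenspace yields a net with $\eta\le C\sqrt{\tau\bar\Gamma/N}+1/N$ and size at most $(3N)^{3\bar\Gamma}$. Theorem 3.3 then gives $\tilde O(\sqrt N\Gamma_k+\Gamma_k^2)$. Finally, use $R_N\le2N$ and $\min\{N,\Gamma_k^2\}\le\sqrt N\Gamma_k$. ∎

## C. Regret Bounds for Matérn Kernels

We use two standard facts.

- The Matérn RKHS on $\mathbb R^d$ is $H^\kappa(\mathbb R^d)$, with an equivalent norm. The RKHS on a subset consists of restrictions, with the minimal extension norm (Wendland, 2005, Chapter 10).
- On a cube $\Omega$ of side $h$, every $f\in H^\kappa$ is uniformly within $Ch^\nu|f|_\Omega$ of a polynomial of degree at most $\lfloor\kappa\rfloor$. Here $|f|_\Omega$ is the Sobolev–Slobodeckij seminorm of order $\kappa$. This is the Bramble–Hilbert lemma (Dupont & Scott, 1980), combined with Sobolev embedding and scaling.

Squared seminorms are superadditive over disjoint cubes. Let $\|f\|_k\le2$, and let $E\subset\mathcal S$ and $Q\subset\Theta$ range over level-$\ell$ cubes. For $s\in E$ and $\theta\in A\cap Q$, we obtain
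$$|f(s,\theta)-I_\ell f(s,\theta)|\le Ch_\ell^\nu|f|_{E\times Q},\qquad\sum_{E,Q}|f|_{E\times Q}^2\le C.\tag{1}$$
The same bound holds for an $\ell$-spanning representation in the state variable.

A completed phase uses at least $1/\epsilon$ episodes. Hence every started phase has $\epsilon\ge1/(2N)$, $L+1\le C\iota$ and $n\le(2N)^C$.

We work on $\mathcal G$ and set $f=V-\hat V$. The statements below concern steps completed within the first $N$ episodes. Each fails with probability at most $(2N)^Ce^{-\iota/8}$, and there are polynomially many of them. By the choice of $\iota$, they hold together with $\mathcal G$ with probability at least $1-1/N$.

We repeatedly use the following consequence of Hoeffding's inequality. If each block average lies in an interval with probability at least $3/4$, then so does the median, except with probability $e^{-\iota/8}$.

**Lemma C.1.** *For every $j$ and every level-$j$ cube $E$, we have $\rho(S_j\cap E)\le Cp_j$ and $\rho(S_j)\le Cq_j$. Moreover, there are numbers $a_{E,Q}\ge0$, indexed by level-$j$ cubes, with $\sum a_{E,Q}^2\le C$ and*
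$$|f(s,\theta)|\le C\zeta+h_j^\nu a_{E,Q}\qquad(s\in S_j\cap E,\ \theta\in A\cap Q).\tag{2}$$

*Proof.* The mass bounds are trivial for $j=L$. For $j<L$, let $m=\lceil1/p_j\rceil$. Let $g(s)$ be the probability that $m$ independent draws from $\rho$ fail to $j$-span $s$.

Among $m+1$ draws, at most $D$ lie in $E$ and are not spanned by the others. Exchangeability gives $\int_Eg\,d\rho\le D/(m+1)$. Hence $\rho(E\cap\{g>1/2\})\le2Dp_j$.

A state with $g(s)\le1/2$ is missed by a given $Z_{j,u}$ with probability at most $2^{-\iota}$. By Markov's inequality, the states of this kind in $S_j$ have total mass at most $p_j$, except with probability $|U_j|2^{-\iota}/p_j$. This proves the first bound. Summing over the $h_j^{-d_s}$ cubes proves the second.

For $j=0$, inequality (2) follows from $|f|\le2$. For $j\ge1$, each $s\in S_j$ is $(j-1)$-spanned by every $Z_{j-1,u}$, and $|f|\le2\zeta$ at the data. Apply (1) at level $j-1$, first in the state and then in the parameter. This gives (2), with $a_{E,Q}$ a constant multiple of the seminorm on the parent of $E\times Q$. ∎

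Put $a_Q^2=\sum_Ea_{E,Q}^2$. For $u\in A\cap Q$, the lemma gives
$$v_j(u):=\int_{S_j}f(s,u)^2\rho(ds)\le C\big(\zeta^2+p_jh_j^{2\nu}a_Q^2\big),\qquad\sum_Qa_Q^2\le C.\tag{3}$$

Step 2 can miss rare large residuals. The next lemma shows that whatever it misses has a small integral.

**Lemma C.2.** *We have $\hat v_{j,i}(u)\le16v_j(u)+2\zeta^2$. For each $u\in U_{\ell_j}$, there is a decomposition $\mathbf 1_{S_j}f(\cdot,u)=f_1+f_2$ with*
$$\|f_1\|_{L^1(\rho)}\le C\iota\epsilon,\qquad\|f_2\|_{L^2(\rho)}^2\le C\iota\epsilon^2n_{j,u}.$$

*Proof.* For $u'\in U_i$, let $X=X_{i,u'}=\mathbf 1_{S_j}\min\{|f(\cdot,u')|,h_i^\nu\}$ and $\varrho=\min\{1,\epsilon/h_i^\nu\}$. Choose $t\ge0$ with $\rho(X>t)\le\varrho\le\rho(X\ge t)$. Split $X$ into $X'=(X-t)_+$ and $X''=\min\{X,t\}$. Then
$$\mathbb EX'\le\epsilon,\qquad\mathbb E(X'')^2\ge\varrho t^2.$$

A block in Step 2 has at least $24/\varrho$ samples. The multiplicative Chernoff bound for $(X'')^2$ and Markov's inequality show that its average of $\mathbf 1_{S_j}f^2$ lies in $[\frac12\mathbb E(X'')^2,\ 8v_j(u')]$ with probability at least $1-e^{-3}-1/8>3/4$. Observed residuals differ from $f$ by at most $\zeta$. Taking medians gives the upper bound on $\hat v_{j,i}$, as well as
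$$\mathbb E(X'')^2\le4\big(\hat v_{j,i}(u')+\zeta^2\big).\tag{4}$$

For $s\in S_j$ and $u\in U_{\ell_j}$, expand
$$f(s,u)=I_jf(s,u)+\sum_{i=j+1}^{\ell_j}(I_i-I_{i-1})f(s,u).$$
By (1), the $i$-th difference is at most $Ch_i^\nu$ in absolute value. It is also at most the sum of $|f(s,u')|$ over $U_i(u)$ and $U_{i-1}(u)$. It is therefore at most $C$ times the sum of the corresponding clipped values. By (2), the first term is at most $C\zeta+C\sum_{u'\in U_j(u)}X_{j,u'}(s)$. Thus
$$\mathbf 1_{S_j}|f(\cdot,u)|\le C\zeta+C\sum_{i=j}^{\ell_j}\sum_{u'\in U_i(u)}\big(X'_{i,u'}+X''_{i,u'}\big).$$
Let $f_2$ be $\mathbf 1_{S_j}f(\cdot,u)$ clipped at the level $C\zeta+C\sum X''_{i,u'}$, and let $f_1$ be the remainder. The sum has at most $C\iota$ terms. The claims follow from $\mathbb EX'\le\epsilon$, inequality (4) and Cauchy–Schwarz. ∎

**Lemma C.3.** *A completed phase satisfies $|\hat J-J|\le C_\star\iota^2(\epsilon+b)$ on $A$.*

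*Proof.* Let $F_j(\theta)=\int_{S_j}f(s,\theta)\rho(ds)$, and condition on Steps 1 and 2. By Lemma C.2 and Proposition 3.2, a block average in Step 3 has mean absolute error at most
$$2\|f_1\|_{L^1}+\frac{\|f_2\|_{L^2}+\sigma}{\sqrt{n_{j,u}}}+b\le C\iota\epsilon+b.$$
Markov's inequality and the median give $|\hat F_j(u)-F_j(u)|\le4(C\iota\epsilon+b)$.

Now let $Q$ be the level-$\ell_j$ cube of $\theta$, and sum over state cubes $E$ of that level. By (1), Cauchy–Schwarz and Lemma C.1,
$$|F_j(\theta)-I_{\ell_j}F_j(\theta)|\le Ch_{\ell_j}^\nu\sum_E\rho(S_j\cap E)|f|_{E\times Q}\le Ch_{\ell_j}^\nu\sqrt{p_jq_j}\le C\epsilon.$$
Since $J-\hat J=\sum_j(F_j-I_{\ell_j}\hat F_j)$, the claim follows. ∎

**Lemma C.4.** *A phase uses at most $T_\epsilon=C\iota^3\big(n+\zeta^2\epsilon^{-2-d_\theta/\nu}\big)$ episodes.*

*Proof.* For $i\le L$, we have $|U_i|\le Dh_i^{-d_\theta}\le C\epsilon^{-d_\theta/\nu}\le Cn$. Step 1 therefore uses at most $C\iota^2n$ episodes. Checking $i=0$ and $i=L$ shows that $h_i^{\nu-d_\theta}/\epsilon\le Cn$ for all $i\le L$. Hence Step 2 uses at most $C\iota^3n$ episodes.

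In Step 3, every node entering $n_{j,u}$ lies in the level-$j$ cube of $u$. That cube contains at most $D(h_j/h_{\ell_j})^{d_\theta}$ points of $U_{\ell_j}$. Lemma C.2 and (3) give
$$\sum_un_{j,u}\le C\iota\big(n+\zeta^2\epsilon^{-2-d_\theta/\nu}+H_j\big),\qquad H_j=\Big(\frac{h_j}{h_{\ell_j}}\Big)^{d_\theta}\frac{p_jh_j^{2\nu}}{\epsilon^2}.$$
It remains to prove $H_j\le Cn$. We have $H_L\le1$. For $j<L$,
$$H_j=h_{\ell_j}^{-d_\theta}h_j^{2\nu}/(n\epsilon^2).$$
If $2\nu\le d_\theta$, then $n\epsilon^2\ge1$, so $H_j\le Cn$. If $2\nu>d_\theta$ and $\ell_j=j$, then $H_j\le1/(n\epsilon^2)\le n$.

In the remaining case, put $\beta=d_\theta/(2\nu)<1$. Minimality of $\ell_j$ gives $h_{\ell_j}^{-d_\theta}\le C(p_jq_j/\epsilon^2)^\beta$. Hence $H_j/n\le C\Lambda(h_j)$, where
$$\Lambda(h)=\Big(\frac{h^{-d_\theta}\min\{1,h^{-d}/n\}}{n\epsilon^2}\Big)^\beta\frac{h^{2\nu}}{(n\epsilon)^2}.$$
This function increases on $(0,n^{-1/d}]$ and is a multiple of a power of $h$ on $[n^{-1/d},1]$. Its maximum is therefore one of
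$$\Lambda(1)=(n\epsilon)^{-2-2\beta},\qquad\Lambda(n^{-1/d})=(n^\alpha\epsilon)^{-2-2\beta}.$$
The second identity uses $(2+2\beta)\alpha=2+(2\nu+\beta d_s)/d$. Both values are at most $1$ by the choice of $n$. ∎

**Proof of Theorem 3.5.** Since $\nu>1$, the function $J$ is Lipschitz, so restricting to the grid costs $O(1)$ in total. By Lemma C.3, the best grid point survives. Each episode of phase $\epsilon$ loses at most $C\iota^2(\epsilon+b)$ against it. Thus
$$R_N\le C+C\iota^2Nb+C\iota^2\sum_\epsilon\epsilon\min\{N,T_\epsilon\},$$
and the sum has at most $C\iota$ terms.

For $0<a\le1$, we have $\epsilon\min\{N,K\epsilon^{-1/a}\}\le K^aN^{1-a}$. For $a>1$, we have $\epsilon^{1-1/a}\le1$. Applying these bounds to the terms of $T_\epsilon$ gives
$$R_N\le C\iota^6\Big[1+Nb+N^{1-\nu/d_\theta}+N^{1-\alpha}+N(\zeta^2/N)^{\frac\nu{2\nu+d_\theta}}\Big].$$
Finally, $\zeta^2\le C\iota\sigma^2+2b^2$. The weighted arithmetic–geometric mean inequality gives $(b^2/N)^{\nu/(2\nu+d_\theta)}\le b+N^{-\nu/d_\theta}$. Since $R_N\le2N$ always, both claims follow. ∎

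## D. Lower Bounds

Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $(-\frac12,\frac12)$ and equals $1$ on $[-\frac14,\frac14]$. For vectors, $\psi$ denotes the product over coordinates. We write $s^{(i)}$ for coordinates and $\theta_Q$ for the center of a cube $Q$.

For $h\le1$, the Fourier weights satisfy $(1+|y|^2)^\kappa\le h^{-2\kappa}(1+h^2|y|^2)^{\lceil\kappa\rceil}$. Consequently, if a smooth $g$ has support of volume at most $Kh^d$, and $|\partial^\beta g|\le C\epsilon h^{-|\beta|}$ for $|\beta|\le\lceil\kappa\rceil$, then
$$\|g\|_k^2\le CK\epsilon^2h^{-2\nu}.\tag{5}$$

All our instances use $\pi(s,\theta)=\theta$ and the same reward $r(s)=c_0(s^{(1)}-\frac12)$, where $c_0>0$ is chosen so that $\|r\|_k\le1/2$. Call $W$ *admissible* if $\|W\|_k\le c_0/4$ and $W=0$ whenever $s^{(2)}=0$. By uniqueness of bounded solutions of the Bellman equation, $V=r+W$ is the value function provided that
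$$\gamma\,\mathbb E[V(s^+,\theta)\mid s,\theta]=W(s,\theta).\tag{6}$$
Unless stated otherwise, we use the deterministic transition
$$s^+=\Big(\tfrac12+\frac{W(s,\theta)}{\gamma c_0},\,0,\dots,0\Big).\tag{7}$$
It satisfies (6), and it stays in $\mathcal S$ because $\gamma\ge1/2$. Under (7), the entire trajectory is a known function of $(s_0,W(s_0,\theta))$.

The next two lemmas adapt the usual hidden-peak arguments (Bull, 2011; Scarlett et al., 2017).

**Lemma D.1.** *The worst-case expected regret is at least $c\max\{1,N\gamma^M,N^{1-\nu/d_\theta}\}$.*

*Proof.* Take $W=\pm c\,s^{(2)}(\theta^{(1)}-\frac12)$. If $s_0^{(2)}=1$, the regrets of the first episode under the two signs sum to $c$.

Next, for $s^{(2)}\le\gamma$, replace (7) by $s^+=(\frac12,s^{(2)}/\gamma,0,\dots,0)$, which also satisfies (6). Start from $s_0^{(2)}=\gamma^M$. The observations do not depend on the sign, and the two regrets sum to $c\gamma^M$ in every episode.

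Finally, start from the center $z$ of $\mathcal S$, and partition $\Theta$ into cubes of side $h=1/\lceil(2N)^{1/d_\theta}\rceil$. Under $W=0$, some cube $Q$ is never visited with probability at least $1/2$. This event has the same probability under
$$W=ch^\nu\psi\Big(\frac{s-z}h\Big)\psi\Big(\frac{\theta-\theta_Q}h\Big),$$
which is admissible by (5). On this event, the regret is $cNh^\nu$. ∎

**Lemma D.2.** *The worst-case expected regret is at least $cN\min\{1,(\sigma^2/N)^{\nu/(2\nu+d_\theta)}\}$.*

*Proof.* If $\sigma<N^{-\nu/d_\theta}$, this follows from Lemma D.1. Otherwise, let $1/h=2\lceil(N/\sigma^2)^{1/(2\nu+d_\theta)}\rceil$ and $\epsilon=ch^\nu$, so that $\epsilon\le c\sigma$. Put $z_\pm=(\frac12\pm\frac\lambda4,0,\dots,0)$. For each cube $Q$ of side $h$, define
$$W_Q(s,\theta)=\epsilon\,\psi\Big(\frac{\theta-\theta_Q}h\Big)\frac{4s^{(2)}}h\Big[1-\prod_\pm\Big(1-\psi\Big(\frac{s-z_\pm}h\Big)\Big)\Big].$$
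By (5), this is admissible for small $c$.

The bracket equals $1$ on the segments $z_\pm+[0,h/4]e_2$. From a state on these segments, move to $z_\pm+\gamma s^{(2)}e_2$, where the random sign has mean
$$\mu=\frac{4(1-\gamma^2)}{\gamma c_0\lambda}W_Q(s,\theta).$$
For small $c$, we have $|\mu|\le C\epsilon/\sigma\le1/2$. Equation (6) holds because $\gamma c_0\lambda\mu/4+\gamma^2W_Q=W_Q$. Assumption 2.1 holds because $\|w\|\le\lambda/2$.

Start from $z_++(h/4)e_2$. At time $t$, we have $W_Q(s_t,\theta)\le\gamma^t\epsilon$. Compare this system with the one having $W=0$ and fair signs. An episode with $\theta\notin Q$ contributes no Kullback–Leibler divergence. An episode with $\theta\in Q$, of any length, contributes at most
$$\sum_t\mu_t^2\le\frac{16(1-\gamma^2)\epsilon^2}{(\gamma c_0\lambda)^2}\le\frac{C\epsilon^2}{\sigma^2}.$$

Under $W=0$, some $Q$ is visited at most $Nh^{d_\theta}\le N/4$ times in expectation. The total divergence from the null system to $W_Q$ is then at most $CNh^{d_\theta}\epsilon^2/\sigma^2\le Cc^2\le1/8$. By Markov's and Pinsker's inequalities, under $W_Q$ at least $N/2$ episodes avoid $Q$ with probability at least $1/4$. Each of them costs $\epsilon$. ∎

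For the term $N^{1-\alpha}$, we hide a peak in a random smooth background. A learner may see the same state at nearby parameters and partly cancel this background. The following lemma controls that effect. For a polynomial $P$, let $\|P\|_1$ be the sum of its absolute coefficients. This norm is submultiplicative.

**Lemma D.3.** *Fix an integer $m_0$. Let $\eta\le1/4$, $u_*\in[-\frac18,\frac18]^{d_\theta}$ and $u_1,\dots,u_l\in[-\frac12,\frac12]^{d_\theta}$. Call $u_t$ near if $\|u_t-u_*\|_\infty\le\eta$. There is a polynomial $P$ of degree at most $l$ that agrees with $\psi_*(u)=\psi((u-u_*)/\eta)$ at all $u_t$. If no point is near, we may take $P=0$. If between $1$ and $m_0$ points are near, then*
$$\|P\|_1^2\le\eta^2\prod_{t\le l}w_t,\qquad w_t=\frac{C_0}{\max\{\eta,\|u_t-u_*\|_\infty\}^2},$$
*where $C_0\ge1$ depends only on $m_0$, $d_\theta$ and $\psi$.*

*Proof.* We first recall an elementary form of Kergin (1980) interpolation. Suppose that $|\partial^\beta g|\le a\eta^{-|\beta|}$ for $|\beta|<m$. Then at any $m$ points of the cube, $g$ has a polynomial interpolant of degree below $m$ and norm at most $a(1+2d_\theta/\eta)^{m-1}$. This follows by induction. For one of the points $u'$, write
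$$g(u)=g(u')+\sum_i(u-u')^{(i)}\int_0^1\partial_ig\big(u'+t(u-u')\big)\,dt,$$
and interpolate the integrals at the remaining points.

Suppose that $m\ge1$ points are near. For each other point $u_t$, choose a coordinate $i$ attaining $\|u_t-u_*\|_\infty$, and set
$$L_t(u)=\frac{(u-u_t)^{(i)}}{(u_*-u_t)^{(i)}}.$$
Then $L_t(u_t)=0$ and $\|L_t\|_1\le\frac32\|u_t-u_*\|_\infty^{-1}$. On the support of $\psi_*$, the function $L_t$ lies in $[\frac12,\frac32]$ and has slope at most $1/\eta$.

Hence $g=\psi_*/\prod_tL_t$, extended by zero, is smooth. Leibniz's rule gives $|\partial^\beta g|\le C^{l-m+1}\eta^{-|\beta|}$ for $|\beta|\le m_0$. Interpolate $g$ at the near points and multiply by $\prod_tL_t$. The product matches $\psi_*$ at every point and has the stated norm when $m\le m_0$. ∎

**Lemma D.4.** *For sufficiently large $N$, the worst-case expected regret is at least $cN^{1-\alpha}(\log N)^{-(2\nu+d_s)/(2d)}$.*

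*Proof.* **Construction.** Set $m_0=\lceil2\nu/d_\theta\rceil+1$ and
$$\frac1h=\lceil(C_1N\log N)^{1/d}\rceil,\quad\eta=c_3N^{-\frac1{2\nu+d_\theta}},\quad a=c_1h^{\nu+d/2},\quad\epsilon=c_2\eta^\nu h^{\nu+d_s/2}.$$
Partition both domains into cubes of side $h$. Let $\rho$ be uniform on the $K=h^{-d_s}$ centers $z$ of the state cubes. For a parameter cube $Q$, write $u=(\theta-\theta_Q)/h$. With independent standard Gaussians $Z_{z,Q,\beta}$, define the background
$$G(s,\theta)=a\sum_{z,Q}\psi\Big(\frac{s-z}h\Big)\psi(u)\sum_{|\beta|\le N}Z_{z,Q,\beta}u^\beta=:\langle Z,\Phi(s,\theta)\rangle.$$
A peak is indexed by $j=(Q,u_*)$, where $u_*\in\eta\mathbb Z^{d_\theta}\cap[-\frac18,\frac18]^{d_\theta}$, and is given by
$$g_j(s,\theta)=\epsilon\sum_z\psi\Big(\frac{s-z}{\eta h}\Big)\psi\Big(\frac{u-u_*}\eta\Big).$$
There are at least $(8\eta h)^{-d_\theta}$ indices.

By (5), $\|g_j\|_k^2\le Cc_2^2$ and
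$$\mathbb E\|G\|_k^2\le Ca^2h^{-d-2\nu}\sum_\beta(1+|\beta|)^{2\lceil\kappa\rceil}4^{-|\beta|}\le Cc_1^2.$$
For small $c_1,c_2$, the function $G+g_j$ is thus admissible except with probability $1/800$.

The averages of $Z_{z,Q,\beta}$ over $z$ are polynomially many Gaussians of variance $1/K$. Except with probability $1/800$, for large $N$,
$$\sup_\theta\Big|\int G\,d\rho\Big|\le Ca\sqrt{\frac{\log N}K}\le CN^{-1/2}h^{\nu+d_s/2}\le\frac\epsilon4.\tag{8}$$

Under (7), the learner is a strategy that chooses $\theta_t$ and then observes the initial state $z_t$ and the value $W(z_t,\theta_t)$. Extend it arbitrarily to all real observations. Let $\mathbb P_0$ and $\mathbb P_j$ be the laws of its history for $W=G$ and $W=G+g_j$.

**Choice of the peak.** Given $j$, define near episodes and weights $w_t$ as in Lemma D.3. If $\theta_t\notin Q$, the episode is not near and $w_t=1$.

A fixed parameter is near for at most $3^{d_\theta}$ indices. Since $d_\theta\ge2$, the sum of its values $w_t-1$ over all indices is at most
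$$C\eta^{-2}\sum_{1\le i\le1/\eta}i^{d_\theta-3}\le C\eta^{-d_\theta}\log N.$$
Averaging over indices gives a $j$ with
$$\mathbb E_0\#\{\text{near episodes}\}\le CN(\eta h)^{d_\theta},\qquad\mathbb E_0\sum_t(w_t-1)\le CNh^{d_\theta}\log N\le\frac{CK}{C_1}.$$
Let $\bar n=C_2N(\eta h)^{d_\theta}$. For large $C_1,C_2$, the event
$$\mathcal E=\Big\{\text{at most $\bar n$ episodes are near, and }\sum_t(w_t-1)\le K\Big\}$$
has $\mathbb P_0(\mathcal E)\ge0.9$. For large $N$, we also have $\bar n\le N/2$ and $\bar n/K\le\eta^{d_\theta}$.

**Absorbing the peak into the background.** Write $x_t=(z_t,\theta_t)$. Let $v$ be the vector of least Euclidean norm with $\langle v,\Phi(x_t)\rangle=g_j(x_t)$ for all $t\le N$. It exists by Lemma D.3, applied to each state separately, because $\psi=1$ on the support of $\psi_*$. If no state has more than $m_0$ near episodes, that lemma gives
$$\|v\|^2\le C_0\frac{\epsilon^2}{a^2}\,\Xi,\qquad\Xi=\sum_{t\text{ near}}\ \prod_{t'\ne t:\ z_{t'}=z_t}w_{t'}.\tag{9}$$

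Both nearness and $w_t$ are determined before the uniform state $z_t$ is drawn. The probability that some state occurs more than $m_0$ times among the first $\lfloor\bar n\rfloor$ near episodes is therefore at most
$$K(\bar n/K)^{m_0+1}\le K\eta^{d_\theta(m_0+1)}.$$
This is at most $0.1$ for large $N$, since $K\le CN\log N$ and $d_\theta(m_0+1)>2\nu+d_\theta$.

To bound $\Xi$, let $\chi_t$ indicate the first $\lfloor\bar n\rfloor$ near episodes, and put
$$X_{z,t}=\frac{w_t^{\mathbf 1\{z_t=z\}}}{1+(w_t-1)/K}.$$
Each $X_{z,t}$ has conditional mean $1$. On $\mathcal E$, the product of the denominators is at most $e$. Consequently,
$$\begin{aligned}\mathbb E_0[\mathbf 1_{\mathcal E}\Xi]&\le e\sum_{z,t}\mathbb E_0\Big[\chi_t\mathbf 1\{z_t=z\}\prod_{t'\ne t}X_{z,t'}\Big]=\frac eK\sum_{z,t}\mathbb E_0\Big[\chi_t\prod_{t'<t}X_{z,t'}\Big]\\&=\frac eK\sum_z\mathbb E_0\Big[\Big(\sum_t\chi_t\Big)\prod_{t'\le N}X_{z,t'}\Big]\le e\bar n.\end{aligned}$$
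By Markov's inequality and (9), with $\mathbb P_0$-probability at least $0.7$, the event $\mathcal E$ holds and
$$\|v\|^2\le10eC_0\bar n\,\epsilon^2/a^2\le CN\eta^{2\nu+d_\theta}\le1.$$
The last inequality fixes $c_3$.

**Change of measure.** Apply Gram–Schmidt to $\Phi(x_1),\Phi(x_2),\dots$ to obtain vectors $\varphi_t$, with $\varphi_t=0$ at linearly dependent steps. The number $\delta_t=\langle v,\varphi_t\rangle$ is a linear combination of $g_j(x_1),\dots,g_j(x_t)$, so it depends only on $x_1,\dots,x_t$. Moreover, $\sum_t\delta_t^2=\|v\|^2$.

Let $\xi_t$ be the same linear combination of the observed values. If $\varphi_t\ne0$, then given the past and $x_t$, it has law $\mathcal N(0,1)$ under $\mathbb P_0$ and $\mathcal N(\delta_t,1)$ under $\mathbb P_j$. If $\varphi_t=0$, the new value is the same function of earlier values under both laws. Hence
$$\frac{d\mathbb P_j}{d\mathbb P_0}=\exp\Big(\sum_t\delta_t\xi_t-\frac{\|v\|^2}2\Big).$$
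Stop the martingale $\sum_t\delta_t\xi_t$ before $\sum_t\delta_t^2$ exceeds $1$. Chebyshev's inequality gives $\mathbb P_0(\|v\|\le1,\ \sum_t\delta_t\xi_t<-4)\le1/16$. Therefore
$$\mathbb P_j(\mathcal E)\ge e^{-4.5}(0.7-1/16)>1/200.$$

With probability at least $1/400$, the function $G+g_j$ is thus admissible, (8) holds, and $\mathcal E$ occurs. In that case, at least $N/2$ episodes miss the peak, and each costs at least $\epsilon/2$. Some admissible realization therefore has expected regret at least $N\epsilon/1600$. Substituting $\epsilon$ proves the lemma. ∎

**Proof of Theorem 3.6.** Lemmas D.1 and D.2 cover every term of $\mathcal R_N$ except $N^{1-\alpha}$. If $\alpha\ge1$ or $N$ is bounded, that term is covered by the constant in Lemma D.1. Otherwise, $(2\nu+d_s)/(2d)<\alpha<1$, and Lemma D.4 gives $cN^{1-\alpha}/\log(2N)$. Taking the largest of the five bounds completes the proof. ∎
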